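# How Many Parameters Characterize a Halfspace?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matulef, O'Donnell, Rubinfeld and Servedio showed that two numbers reveal whether a Boolean-valued function on Gaussian space is close to a halfspace: its mean and the sum of the squares of its degree-1 coefficients. Over $\{-1,1\}^n$ their characterization covers only functions whose degree-1 Fourier coefficients are all small. We ask whether the higher power sums $\sum_i \hat f(i)^p$ characterize *all* halfspaces over the cube, and how many of them are needed.

We show that $\widetilde\Theta(\epsilon^{-2/3})$ power sums are necessary and sufficient for accuracy $\epsilon$, independent of $n$. If a Boolean function has nearly the same mean and first $k$ power sums as some halfspace, then it is $\widetilde O(k^{-3/2})$-close to a halfspace. Conversely, it can be $\Omega(k^{-3/2})$-far from every halfspace, however closely these numbers agree. The main structural ingredient is that the weights of a suitably smoothed halfspace are a smooth function of its degree-1 coefficients, apart from small isolated groups of variables. No regularity assumption is needed.

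## 1 Introduction

A *halfspace*, or *linear threshold function* (LTF), is the sign of an affine form $w_0+w_1x_1+\cdots+w_nx_n$. Chow [Cho61] proved that an LTF over $\{-1,1\}^n$ shares its degree-0 and degree-1 Fourier coefficients with no other Boolean function. This description takes $n+1$ numbers. Matulef, O'Donnell, Rubinfeld and Servedio [MORS07] found that far fewer numbers can suffice to recognize that a function is an LTF. Write
$$M_p(f)=\sum_{i=1}^n\hat f(i)^p .$$
They showed that under the Gaussian distribution, the mean and the Hermite analogue of $M_2$ reveal whether $f$ is close to an LTF. Over the cube they proved the same for *regular* functions, those whose degree-1 coefficients are all small. Regularity can itself be read off from $M_4$. They also showed that each $M_p$ with $p\ge2$ can be estimated with a number of queries independent of $n$.

For general LTFs over the cube, however, their tester takes a different route: it isolates the influential variables and compares many restrictions of $f$. We ask whether the power sums would have been enough. Do the mean and boundedly many of the $M_p$ reveal whether an arbitrary function is close to an LTF? If so, how many are required?

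**Our Results.** We answer both questions, up to a polylogarithmic factor.

1. [Main Result.] Suppose the mean and the even power sums $M_p$, $p\le k$, of a Boolean function $g$ are within $k^{-k}$ of those of some LTF $f$. Then $g$ is $\widetilde O(k^{-3/2})$-close to an LTF (Theorem 8).

2. For all large $k$ and every $\gamma>0$, some Boolean function is $\Omega(k^{-3/2})$-far from every LTF, although its mean and $M_2,\dots,M_k$ are within $\gamma$ of those of an LTF (Theorem 14).

Thus the two parameters of Gaussian space become $\widetilde\Theta(\epsilon^{-2/3})$ parameters on the cube. In Result 1, $g$ need not be close to $f$, even after renaming variables: consider majorities on $n$ and $3n$ variables, for huge odd $n$. The proof has to construct a new LTF.

The results also determine the precision needed by a test that sees only power sums. It is $\widetilde\Theta(\epsilon^{-2/3})$ bits, even if all the sums are available (Corollary 17). So the simple test of [MORS07] for regular LTFs does extend to all LTFs, but inverse-polynomially accurate estimates cannot support the extension. This explains why their $\mathrm{poly}(1/\epsilon)$-query tester needs other information.

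**Characterizations and Techniques.** In general, $k$ moments of a distribution on $[-1,1]$ locate it only to scale $1/k$ (see [KV17]). A list of Fourier coefficients is more rigid, because its entries have integer multiplicities and their squares sum to at most 1. We show that $k$ power sums locate such a list to scale about $k^{-3/2}$.

The main difficulty is to pass from coefficients to weights. For regular LTFs the two are nearly proportional. In general their relationship depends on the arithmetic structure of the weights. Gaussian approximation is also too coarse, since coefficients of size $k^{-1/2}$ need not be individually determined. We replace $\mathrm{sgn}$ by $\tanh$ and prove that the weights are then a smooth function of the coefficients, outside of small isolated groups (Theorem 13). Applying this function to the coefficients of $g$ produces the new LTF.

For the lower bound we use weights $\pm1,\dots,\pm K$ with $K=O(k)$. These produce a tie with probability $\Theta(k^{-3/2})$. We show that $k$ power sums cannot tell whether the ties are broken linearly.

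**Related Work.** The closest results are Theorems 20, 24, 25, 37 and 38 of [MORS07], whose Boolean part builds on [KKMO07]. The two-parameter approach has since been developed for rotation-invariant distributions [Har19] and for relative-error testing in Gaussian space [CDH+26]. Mossel and Neeman [MN15] characterize Gaussian halfspaces by their mean and noise stability.

Over the cube, [OS11] and [DDFS14] prove robust forms of Chow's theorem, and [BDSV21] reconstructs LTFs from some of their coefficients. These results concern individual, indexed coefficients. We use the theorem of [DDFS14], and also their idea of working with a bounded function of an affine form. The exponent $2/3$ appears in the weight bounds of [DS09] through anticoncentration. There, as here, it reflects the $K^{-3/2}$ bound for sums with $K$ distinct weights [SS65]. We know of no earlier characterization of general LTFs over the cube by power sums.

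**Outline of the Paper.** Section 2 fixes notation. Section 3 gives tools for comparing two lists with similar power sums. Sections 4 and 5 prove Results 1 and 2, and Section 6 applies them to testing. Appendix A proves two standard analytic facts.

## 2 Notation and Preliminaries

Probabilities over the cube are uniform, and $\mathrm{sgn}(0)=1$. The distance between Boolean functions is the probability that they differ. We put $x_0=1$ and $\hat f(i)=\mathbf E[f(x)x_i]$, so $\hat f(0)=\mathbf E[f]$. A function is *$\tau$-regular* if $|\hat f(i)|\le\tau$ for all $i\ge1$. For a finite list $a$ we write $M_p(a)=\sum_{i\ge1}a_i^p$. Throughout, $k$ exceeds a sufficiently large absolute constant.

**Definition 1.** Functions $f$ and $g$, possibly on different numbers of variables, are *$k$-similar* if $|\mathbf E[f]-\mathbf E[g]|\le k^{-k}$ and $|M_p(f)-M_p(g)|\le k^{-k}$ for all even $p$ with $2\le p\le k$.

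**Theorem 2** ([DDFS14, Theorem 7]). *Let $f$ be an LTF and let $h:\{-1,1\}^n\to[-1,1]$. If $\sum_{i=0}^n(\hat f(i)-\hat h(i))^2\le\delta^2$, with $\delta$ below an absolute constant, then $\mathbf E|f-h|\le2^{-\Omega(\log^{1/3}(1/\delta))}$.*

We write $\sigma(y)=\tanh y$ and $\psi(y)=\ln(2\cosh y)$. The binary entropy in nats is $H$.

**Fact 3.**

1. *$|\sigma^{(r)}|\le2^{r-1}(r-1)!\,\sigma'$ for $r\ge1$. In particular $\sigma'(y+s)\le e^{2|s|}\sigma'(y)$.*
2. *$\psi(y)-y\sigma(y)=H\big(\frac{1-|\sigma(y)|}2\big)\le H(\sigma'(y)/2)$.*
3. *$\displaystyle\psi(y)=\ln2+\int_0^\infty\frac{1-\cos ty}{t\sinh(\pi t/2)}\,dt$.*

*Proof.* Since $\sigma'=1-\sigma^2$, we have $\sigma^{(r)}=\sigma'q_r(\sigma)$, where $q_1=1$ and $q_{r+1}(s)=-2sq_r(s)+(1-s^2)q_r'(s)$. This step multiplies the $\ell_1$ norm of the coefficients by at most $2r$, which gives item 1. Item 2 is a direct calculation. Item 3 follows by twice integrating the classical transform $\operatorname{sech}^2y=\int_0^\infty t\cos(ty)/\sinh(\pi t/2)\,dt$. □

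**Fact 4.** *For $N\ge2$ there is a nondecreasing $C^N$ function $\kappa_N$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\kappa_N^{(r)}|\le(3N)^r$ for $r\le N$.*

*Proof.* Take the c.d.f. of a sum of $N+1$ independent uniform variables on $[0,\frac1{N+1}]$. Each derivative turns one averaging into a difference quotient, at a cost of $2(N+1)$. □

The *divided difference of order $r$* of points $(t_0,y_0),\dots,(t_r,y_r)$ is $\sum_iy_i/\prod_{l\ne i}(t_i-t_l)$. If a $C^r$ function $F$ passes through the points, this equals $F^{(r)}(t)/r!$ for some $t$ in the convex hull of the $t_i$.

## 3 Tools for Comparing Sums of Powers

### 3.1 What $k$ power sums determine

In this subsection $a$ and $b$ are finite real lists satisfying
$$M_2(a),\,M_2(b)\le1,\qquad|M_p(a)-M_p(b)|\le k^{-k}\quad\text{for all even }2\le p\le k.\tag{1}$$
We set $T=k^{3/2}/20$.

**Lemma 5.** *Let $\Delta(\xi)=\sum_i(1-\cos\xi a_i)-\sum_j(1-\cos\xi b_j)$. Then $|\Delta(\xi)|\le e^{-k/3}$ for real $|\xi|\le T$.*

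*Proof.* Let $P_a(u)=\prod_i(1-a_i^2u^2)$, define $P_b$ likewise, and put
$$q(u)=\sum_{1\le s\le k/2}\frac{M_{2s}(a)-M_{2s}(b)}s\,u^{2s}.$$
Expanding logarithms shows that $P_ae^q-P_b$ vanishes to order at least $k+1$ at the origin. For $|u|\le\sqrt k$ we have $|P_a|,|P_b|\le e^k$ and $|q|\le k^{1-k/2}$. The Schwarz lemma therefore gives
$$|P_ae^q-P_b|\le3(e/10)^k\qquad\text{for }|u|\le\sqrt k/10.\tag{2}$$

Let $\tau=10/\sqrt k$, and let $\Omega$ be the set of complex $z$ at distance at least $\tau$ from $[-1,1]$. For $z\in\Omega$, (2) applies to $u=1/z$. Moreover
$$|P_b(1/z)|^{-1}=\prod_j\Big|1+\frac{b_j^2}{z^2-b_j^2}\Big|\le e^{1/\tau^2}=e^{k/100}.$$
The function $L(z)=\sum_i\log(1-a_i^2/z^2)-\sum_j\log(1-b_j^2/z^2)$ is holomorphic off $[-1,1]$. We have shown that $|e^{L(z)+q(1/z)}-1|\le e^{-1.2k}$ on $\Omega$. Since $\Omega$ is connected and the exponent vanishes at infinity, it follows that $|L|\le e^{-k}$ on $\Omega$.

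Comparing Laurent coefficients gives
$$\Delta(\xi)=-\frac1{4\pi\mathrm i}\oint_{\partial\Omega}\xi\sin(\xi z)L(z)\,dz,$$
with the contour taken counterclockwise. It has length at most 5, and on it $|\sin\xi z|\le e^{T\tau}=e^{k/2}$. Hence $|\Delta(\xi)|\le Te^{-k/2}\le e^{-k/3}$. □

**Corollary 6.** *Let $4\le N\le k/3$. Let $h$ be an even $C^N$ function supported in $[-2,2]$, with $h(0)=0$, $|h|\le B$ and $|h^{(N)}|\le B(T/2)^N$. Then*
$$\Big|\sum_ih(a_i)-\sum_jh(b_j)\Big|\le Bk^52^{-N}.$$

*Proof.* Let $\tilde h(\xi)=\int h(x)\cos(\xi x)\,dx$. By Fourier inversion the difference is $-\frac1{2\pi}\int\tilde h\,\Delta$. Integration by parts gives $|\tilde h(\xi)|\le4B\min\{1,(T/2|\xi|)^N\}$. Use Lemma 5 for $|\xi|\le T$, and $|\Delta(\xi)|\le\xi^2/2$ elsewhere. The result is $O(BTe^{-k/3}+BT^32^{-N})$. □

### 3.2 From sums to products

The next lemma is a variant of moment matching for sums of Bernoulli variables, as in [DP15, DKS16].

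**Lemma 7.** *There is an absolute $c>0$ such that the following holds for large $R$. Let $p,q$ be lists in $[0,1]$ with $M_1(p),M_1(q)\le2^{R/4}$ and $|M_s(p)-M_s(q)|\le2^{-R/2}$ for $1\le s\le R$. Then*
$$\Big|\prod_i(1-2p_i)-\prod_j(1-2q_j)\Big|\le2^{-cR}.$$

*Proof.* Put $\mu=\sum_ip_i$ and $V=\sum_ip_i(1-p_i)$. The corresponding quantities for $q$ differ from these by at most 1. Since $|1-2p_i|\le e^{-2p_i(1-p_i)}$, both products are $O(e^{-2V})$.

For a second bound let $\Phi_p(z)=e^{-\mu z}\prod_i(1+p_i(e^z-1))$, and define $\Phi_q$ with the same $\mu$. If $X$ is a centered Bernoulli variable and $|z|\le4$, then $|\mathbf E e^{zX}|\le1+e^4\mathbf E[X^2]$. So $|\Phi_p|,|\Phi_q|\le e^{O(V+1)}$ on $|z|\le4$. On $|z|\le1/4$ we have $|e^z-1|\le1/2$, and thus
$$\log\frac{\Phi_p}{\Phi_q}=\sum_{s\ge1}\frac{(-1)^{s-1}(e^z-1)^s}s\big(M_s(p)-M_s(q)\big)=O(2^{-R/2}).$$
Hadamard's three-circles theorem, applied to $\Phi_p-\Phi_q$ with radii $1/4,\pi,4$, now gives
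$$|\Phi_p(\mathrm i\pi)-\Phi_q(\mathrm i\pi)|\le e^{O(V+1)}2^{-\Omega(R)}.$$
The left side is the quantity in the lemma. Use this bound when $V/R$ is below a small constant, and the first bound otherwise. □

## 4 A Characterization of General LTFs over $\{-1,1\}^n$

This section proves the main result.

**Theorem 8.** *If a Boolean function $g$ is $k$-similar to an LTF $f$, then $g$ is $O(k^{-3/2}\log^{49}k)$-close to an LTF.*

We have not tried to optimize the power of the logarithm.

### 4.1 The idea behind Theorem 8

For an affine form $\ell$, the *logistic loss* $\mathbf E[\psi(\ell)]-\mathbf E[g\ell]$ bounds the distance from $g$ to $\mathrm{sgn}(\ell)$, up to a constant factor. The first term depends only on the distribution of $\ell$. The second is an inner product of weights with Fourier coefficients.

We start from a form with loss $\widetilde O(k^{-3/2})$ for $f$, and sort its variables into clusters according to their coefficients. A small cluster is matched almost exactly by coefficients of $g$, so we can copy its weights. On large clusters the weights are a smooth function $G$ of the coefficients, and we apply $G$ to the coefficients of $g$. Corollary 6 then preserves the inner product, and Lemma 7 preserves the characteristic function of the form. The new form therefore has small loss for $g$.

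### 4.2 Smoothing the LTF

Set $R=\lceil\log^4k\rceil$. By negating variables we may assume that all degree-1 coefficients of $f$ and $g$ are nonnegative. We also give $f$ an extra $2R+1$ irrelevant variables, called *dummies*, which are counted in $n$.

**Lemma 9.** *There are $\delta\in(0,1)$ and $\ell(x)=\sum_{i=0}^nw_ix_i$ such that, writing*
$$a_i=\mathbf E[\sigma(\ell)x_i],\qquad b_j=(1-\delta)\hat g(j),\qquad\rho=\mathbf E[\sigma'(\ell)],$$
*the following hold.*

1. *$R^{12}k^{-3/2}\le\rho\le2R^{12}k^{-3/2}$ and $\|w\|_2\le2^{o(R)}$.*
2. *$|a_0-b_0|\le k^{-k}$, and the lists $(a_i)_{i\ge1}$, $(b_j)_{j\ge1}$ satisfy (1).*
3. *For some $0<\alpha\le k^{-2}$, the dummies have weights $j\alpha$, $-R\le j\le R$. The other variables have distinct weights exceeding $R\alpha$.*

*Proof.* For $\delta\in(0,1]$ consider $\mathbf E[\psi(\ell)-(1-\delta)f\ell]$. It is strictly convex in $w$ and at least $\delta\,\mathbf E|\ell|$. So it has a unique minimizer $\ell_\delta$, which is continuous in $\delta$ and satisfies
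$$\mathbf E[\sigma(\ell_\delta)x_i]=(1-\delta)\hat f(i)\qquad(0\le i\le n).$$
Comparison with $\ell=0$ gives $\mathbf E|\ell_\delta|\le(\ln2)/\delta$. Khintchine's inequality then gives $\|w\|_2=O(1/\delta)$.

We have $\mathbf E[\sigma'(\ell_1)]=1$. For small $\delta$, Theorem 2 gives
$$\mathbf E[\sigma'(\ell_\delta)]\le2\,\mathbf E|f-\sigma(\ell_\delta)|\le2\cdot2^{-\Omega(\log^{1/3}(1/\delta))}.$$
Hence some $\delta\in(0,1)$ has $\mathbf E[\sigma'(\ell_\delta)]=\frac32R^{12}k^{-3/2}$, and this $\delta$ is at least $2^{-O(\log^3k)}$. Items 1 and 2 hold for $\ell_\delta$, with strict inequalities.

Finally, $a_i=\frac12\mathbf E[\sigma(Y+w_i)-\sigma(Y-w_i)]$ for $i\ge1$, where $Y=\ell-w_ix_i$. So $a_i$ has the sign of $w_i$, and $|a_i|\le|w_i|$. Thus the variables have nonnegative weights in $\ell_\delta$, and the dummies have weight zero. An arbitrarily small perturbation achieves item 3 and preserves items 1 and 2. □

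We fix this $\ell$ for the rest of the section. Set $\eta=\rho R^{-9}$, so that $\eta\ge R^3k^{-3/2}$.

### 4.3 On the structure of LTFs: weights as a function of coefficients

We first bound from below the rate at which $a_i$ grows with $w_i$.

**Lemma 10.** *If $w_i>w_j$ then $a_i>a_j$. Further, suppose $I$ is a set of $R+1$ variables whose coefficients $a_i$ lie in an interval of length $\rho/100$. Then $|a_i-a_{i'}|\ge\frac\rho{10}|w_i-w_{i'}|$ for all $i,i'\in I$.*

*Proof.* Let $\rho_{ij}=\mathbf E[\sigma'(\ell)\mathbf 1_{x_i\ne x_j}]$. Suppose $d=w_i-w_j>0$, and let $Y$ be $\ell$ with these two terms removed. Then
$$a_i-a_j=\tfrac12\mathbf E\int_{-d}^d\sigma'(Y+s)\,ds,\qquad\rho_{ij}=\tfrac14\mathbf E[\sigma'(Y+d)+\sigma'(Y-d)].$$
Compare the integrand with its value at the nearer endpoint, using Fact 3. This gives
$$a_i-a_j\ge(1-e^{-2d})\rho_{ij},\tag{3}$$
and the first assertion follows.

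Let $m=\lceil8\ln(2/\rho)\rceil$, and fix $i$ and any $m$ other variables. By Hoeffding's bound, at least $m/4$ of them differ from $x_i$, except with probability $e^{-m/8}\le\rho/2$. As $\sigma'\le1$, their values $\rho_{ij}$ sum to at least $m\rho/8$. So fewer than $m$ indices $j\ne i$ have $\rho_{ij}<\rho/8$.

Now take distinct $i,i'\in I$. Since $R>2m+2$, some third $j\in I$ has $\rho_{ij},\rho_{i'j}\ge\rho/8$. By (3), both $w_i$ and $w_{i'}$ are within $1/20$ of $w_j$. Swapping $x_{i'}$ and $x_j$ therefore changes $\ell$ by at most $1/10$, so $\rho_{ii'}\ge e^{-1/5}\rho_{ij}\ge\rho/10$. Apply (3) to $i,i'$, and use $1-e^{-2d}\ge d$ for $d\le1/10$. □

Next we bound the higher-order differences from above. Both bounds carry the same factor $\rho$, which is what will let us invert the relationship.

**Lemma 11.** *Let $r\ge1$, and take $r+1$ variables whose weights lie in an interval $J$ of length $1/(r+1)$. The divided difference of their points $(w_i,a_i)$ has absolute value at most $(16r)^r\rho$.*

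*Proof.* Call the variables $y_0,\dots,y_r$, and let $Y$ be the rest of $\ell$. For $u\in J^{r+1}$ put $c_l(u)=\mathbf E[y_l\,\sigma(Y+u\cdot y)]$. Let $\pi_j$ swap $u_{j-1}$ and $u_j$. Define $A_0=c_0$ and
$$A_j(u)=\int_0^1\big((\partial_{j-1}-\partial_j)A_{j-1}\big)\big(tu+(1-t)\pi_ju\big)\,dt .$$
When the coordinates of $u$ are distinct,
$$A_j(u)=\frac{A_{j-1}(u)-A_{j-1}(\pi_ju)}{u_{j-1}-u_j}.$$
Permuting $u$ permutes the $c_l$ in the same way. By induction, $A_j(u)$ is then the divided difference of the points $(u_l,c_l(u))$, $0\le l\le j$.

Let $N_q(A)$ be the supremum over $J^{r+1}$ of the absolute $q$-fold directional derivatives of $A$, along vectors of $\ell_1$ norm at most 1. The linear map $u\mapsto tu+(1-t)\pi_ju$ sends $J^{r+1}$ into itself and does not increase $\ell_1$ norms. Hence $N_q(A_j)\le2N_{q+1}(A_{j-1})$. Also $|Y+u\cdot y-\ell|\le1$ for $u\in J^{r+1}$. Fact 3 now gives
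$$N_0(A_r)\le2^rN_r(A_0)\le2^{2r-1}(r-1)!\,e^2\rho\le(16r)^r\rho.\qquad\square$$

**Definition 12.** List the distinct points $\pm(w_i,a_i)$, $1\le i\le n$, in increasing order of their first coordinates. Cut the list wherever consecutive second coordinates differ by more than $\eta$. The pieces are *clusters*. A cluster is *large* if it has more than $R$ points, and *small* otherwise. For a cluster $C$, let $I_C$ be the convex hull of its second coordinates, and let $J_C$ be the open $\eta/2$-neighborhood of $I_C$.

Dummies with opposite weights have opposite coefficients, so the $2R+1$ dummies occupy the middle of the list. By Lemma 10 the second coordinates increase along the list, and so the $J_C$ are disjoint. The dummies have $|a_i|\le R\alpha<\eta/2$, so the cluster containing the origin is large. Finally, any $R+1$ consecutive points, or else their negatives, belong to $R+1$ distinct variables. Lemmas 10 and 11 can therefore be applied to consecutive points.

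**Theorem 13.** *Let $U$ be the union of the $J_C$ over large clusters. There is an odd $C^R$ function $G:U\to\mathbf R$ with $|G|\le\|w\|_2+1$ such that:*

1. *$G(a_i)=w_i$ whenever $i\ge1$ and $a_i\in U$.*
2. *If $|\varphi^{(j)}|\le R^{2j}$ for $1\le j\le R$, then $|(\varphi\circ G)^{(r)}|\le\eta^{-r}$ for $1\le r\le R$.*

*Proof.* Fix a large cluster $(t_1,y_1),\dots,(t_N,y_N)$. Any $R+1$ consecutive $y_l$ span at most $R\eta\le\rho/100$. By Lemma 10, consecutive points have slope at least $\rho/10$, and $R+1$ consecutive $t_l$ span at most $10R^{-8}$. By Lemma 11, consecutive divided differences of order $1\le r\le R$ are at most $(16R)^r\rho$ in absolute value.

Proposition 18 in the appendix gives a $C^R$ function $F$ with $F(t_l)=y_l$ and $|F^{(R)}|\le R^{3R}\rho$. For the mirror image of the cluster we use $-F(-t)$. For the central cluster we replace $F$ by its odd part.

Let $\theta=R^{-7}$ and $X=[t_1-\theta,t_N+\theta]$. Each point of $X$ has $R+1$ consecutive nodes within distance $2\theta$. The mean value property of divided differences gives, for $1\le r<R$,
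$$\sup_X|F^{(r)}|\le(16R^2)^r\rho+2\theta\sup_X|F^{(r+1)}|.$$
Downward induction yields $|F^{(r)}|\le R^{3r}\rho$ on $X$. In the same way,
$$F'\ge\rho/10-2\theta R^6\rho\ge\rho/20\qquad\text{on }X.$$
Since $\theta\rho/20\ge\eta$, the image $F(X)$ contains $J_C$. On $J_C$ define $G$ to be the inverse of $F|_X$. This gives everything except item 2.

For item 2, note that $(\varphi\circ G)^{(r)}=(\mathcal D^r\varphi)\circ G$, where $\mathcal D=\frac1{F'}\frac d{dt}$. By induction, $\mathcal D^r\varphi$ is a sum of at most $(3R)^r$ terms
$$\pm\frac{\varphi^{(j)}F^{(r_1)}\cdots F^{(r_q)}}{(F')^{r+q}},\qquad j\ge1,\quad r_l\ge2,\quad j+\sum_l(r_l-1)=r.$$
Here $q\le r-j$, so each term is at most $R^{2j+6(r-j)}20^{2r}\rho^{-r}$ in absolute value. The total is at most $(1200R^7/\rho)^r\le\eta^{-r}$. □

### 4.4 The detailed proof of Theorem 8

We construct a form $\ell'=w_0+\sum_{j\ge1}v_jx_j$ on the variables of $g$.

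For each cluster use $\kappa_{R^2}$ to make a cutoff $\chi_C$. It equals 1 within distance $\eta/4$ of $I_C$, vanishes beyond distance $\eta/3$, and has $|\chi_C^{(r)}|\le(36R^2/\eta)^r$ for $r\le R^2$. We choose the cutoffs symmetrically about the origin. Note that
$$R^2/\eta\le k^{3/2}/R=o(T).$$
Together with Leibniz's rule and Theorem 13, this verifies the derivative hypothesis of Corollary 6 in each application below.

**Step 1: each $b_j$, $j\ge1$, is within $\eta/4$ of some $I_C$.** Use Fact 4 in the same way to make an even $h:\mathbf R\to[0,1]$, supported in $[-2,2]$, that vanishes on every $I_C$. We take $h=1$ at all points of $[-1,1]$ at distance at least $\eta/4$ from every $I_C$. Since $\sum_ih(a_i)=0$, Corollary 6 with $N=R$ gives $\sum_jh(b_j)<1$. This proves the claim, and we assign each $b_j$ to the corresponding cluster.

**Step 2: small clusters.** Small clusters left of the origin contain no $a_i$ and are assigned no $b_j$. Let $C$ be a small cluster right of the origin, with $s\le R$ points. Apply Corollary 6 with $N=R^2$ and $B=2$ to
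$$h(x)=|x|^p\chi_C(|x|),\qquad0\le p\le s.$$
The case $p=0$ shows that exactly $s$ of the $b_j$ are assigned to $C$. The other cases show that their first $s$ power sums are within $2k^52^{-R^2}$ of those of the $a_i$ in $C$.

Let $P$ and $Q$ be the monic polynomials whose roots are these $a_i$ and these $b_j$ respectively. All the roots lie in $[-1,1]$. Newton's identities give, for $|z|\le2$,
$$|P(z)-Q(z)|\le R^{O(R)}k^52^{-R^2}<2^{-R^2/2}.$$
Take the union of the discs of radius $2^{-R/2}$ about the roots of $P$. On its boundary $|P|\ge2^{-R^2/2}$. By Rouché's theorem each component contains equally many roots of $P$ and $Q$. So we can match each $b_j$ with an $a_i$ at distance at most $2R\,2^{-R/2}$. We set $v_j=w_i$ for each matched pair.

All these $a_i$ exceed $\eta$, so the small clusters contain at most $\eta^{-2}\le k^3$ variables in total. Their contributions to $\sum w_ia_i$ and $\sum v_jb_j$ therefore differ by at most $2^{-R/3}$.

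**Step 3: large clusters.** For the remaining $j$ set $v_j=G(b_j)$. Let $\chi$ be the sum of the cutoffs of the large clusters. Apply Corollary 6, with $N=R$ and $B=2^{o(R)}$, to $\chi(x)xG(x)$ and to $\chi(x)G(x)^2$. Together with Step 2 this gives
$$\Big|\sum_{i\ge1}w_ia_i-\sum_{j\ge1}v_jb_j\Big|\le2^{-\Omega(R)},\qquad\|v\|_2^2\le\|w\|_2^2+1.\tag{4}$$

Now fix $0\le t\le R$ and an integer $1\le s\le R$. The function $\varphi(y)=\sin^{2s}(ty/2)$ is a combination of exponentials of frequency at most $R^2$, and its coefficients have $\ell_1$ norm at most 1. So $|\varphi^{(j)}|\le R^{2j}$. By Theorem 13, Corollary 6 applies to $\chi\cdot(\varphi\circ G)$ with $N=R$ and $B=1$.

It follows that the lists $p_i=\sin^2(tw_i/2)$ and $q_j=\sin^2(tv_j/2)$ have their first $R$ power sums within $2^{-R/2}$. (Small clusters contribute identically to both lists.) By (4), both lists have sum at most $2^{o(R)}$. Lemma 7 gives
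$$\Big|\prod_{i\ge1}\cos tw_i-\prod_{j\ge1}\cos tv_j\Big|\le2^{-cR}\qquad(0\le t\le R).\tag{5}$$

**Step 4: comparing losses.** We have $\mathbf E[\cos t\ell]=\cos(tw_0)\prod_{i\ge1}\cos tw_i$, and likewise for $\ell'$. Insert this into Fact 3, item 3, and split the integral at $t_0=2^{-cR/2}$ and at $R$.

- For $t\le t_0$, the left side of (5) is at most $t^2(\|w\|_2^2+\|v\|_2^2)$. This range contributes at most $2^{o(R)}t_0$.
- For $t_0\le t\le R$, (5) bounds the contribution by $O(2^{-cR}/t_0)$.
- The range $t\ge R$ contributes $O(e^{-R})$.

Thus $|\mathbf E[\psi(\ell)]-\mathbf E[\psi(\ell')]|\le2^{-\Omega(R)}$. Combining this with (4) and $|a_0-b_0|\le k^{-k}$, we obtain
$$\begin{aligned}
\mathbf E[\psi(\ell')-(1-\delta)g\ell']&=\mathbf E[\psi(\ell')]-w_0b_0-\sum_{j\ge1}v_jb_j\\
&\le\mathbf E[\psi(\ell)-\ell\sigma(\ell)]+2^{-\Omega(R)}\\
&\le H(\rho/2)+2^{-\Omega(R)}.
\end{aligned}$$
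The last line uses Fact 3, item 2, and the concavity of $H$.

The integrand on the left is nonnegative, since $\psi(y)\ge|y|$. It is at least $\ln2$ wherever $g\ne\mathrm{sgn}(\ell')$. Hence
$$\Pr[g\ne\mathrm{sgn}(\ell')]=O(\rho\log(1/\rho))=O(k^{-3/2}\log^{49}k).\qquad\square$$

## 5 A Nearly Matching Lower Bound

**Theorem 14.** *There is an absolute $c>0$ such that for all large $k$ and all $\gamma>0$, there are an LTF $f$ and a Boolean function $g$ with the following properties.*

1. *Both are $k^{-1/2}$-regular.*
2. *$|\mathbf E[f]-\mathbf E[g]|\le\gamma$, and $|M_p(f)-M_p(g)|\le\gamma$ for every integer $2\le p\le k$.*
3. *$g$ is $ck^{-3/2}$-far from every LTF.*

### 5.1 The idea behind Theorem 14

Let $K=Dk$, where $D$ is a large integer constant. Implied constants in this section do not depend on $D$, and $o(1)$ refers to $K\to\infty$. Index variables by $V=\{\pm1,\dots,\pm K\}$, and let $S(x)=\sum_{i\in V}i\,x_i$, which is always even. Our LTF is
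$$f(x,y)=\mathrm{sgn}\big(S(x)+\tfrac14(y_1+y_2+y_3)\big).$$
By Proposition 19 in the appendix, $\lambda=\Pr[S=0]$ is $\Theta(K^{-3/2})$. The mean of $f$ is zero, and each $y_j$ has coefficient $\lambda/2$. The coefficient of $x_i$ is the same as in $g_0=\mathrm{sgn}(S)\mathbf 1_{S\ne0}$. Call it $\lambda z_i$, and note that $z_{-i}=-z_i$.

For $i\ge1$, let $S'$ omit term $i$ of $S$, and let $S''$ omit terms $i$ and $i+1$. Then
$$\lambda z_i=\Pr[|S'|<i]+\tfrac12\Pr[|S'|=i],\qquad\lambda(z_{i+1}-z_i)=\tfrac12\Pr[|S''|=1].$$
Proposition 19 therefore gives, uniformly in $i$,
$$z_i=(1+o(1))\,i\quad(i\in V),\qquad z_{i+1}-z_i=1+o(1)\quad(1\le i<K).\tag{6}$$

We will replace the majority tie-breaker by a noisy copy of $y_1$, with correlation near $s_0=\sqrt3/2$. Since $s_0^2=3(1/2)^2$, this nearly preserves $M_2$. We then restore all the power sums by slightly moving the $z_i$. A move $u$ can be carried out using only tied inputs, provided that it is small and $\sum_iiu_i=0$.

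### 5.2 Restoring the power sums

We use a weight that confines the maximum of a polynomial to the middle of an interval, a standard device [MS85]. Put
$$\omega(z)=(1-z^2/K^2)^{10k},\qquad V'=\{i\in V:|i|\le2K/3\},\qquad m_i=|i|/\omega(z_i)\quad(i\in V').$$
Let $\mathcal Q$ be the real span of $z^2,\dots,z^k$. For $Q\in\mathcal Q$ write $Q'(z)=zP(z)$, and set $\|Q\|=\max_{|z|\le K}\omega(z)|P(z)|$, with $z$ real.

**Lemma 15.** *For $D$ large enough and every $Q\in\mathcal Q$:*

1. *$\|Q\|\le3\max_{i\in V'}|Q'(z_i)|/m_i$.*
2. *$|Q''(z)|=O(m_i\|Q\|)$ when $i\in V'$ and $|z-z_i|\le1$.*
3. *For $|z|\le1$, we have $|Q'(z)|,|Q''(z)|=O(\|Q\|)$ and $Q(z)=P(0)z^2/2+O(\|Q\|/D)$.*

*Proof.* The polynomial $\omega P$ has degree at most $21k$. On $|z|\le3K/4$, Bernstein's inequality gives $|(\omega P)'|=O(\|Q\|/D)$. There we also have $|\omega'/\omega|=O(1/D)$, and hence $\omega|P'|=O(\|Q\|/D)$. Items 2 and 3 follow from $Q'=zP$ and $Q''=P+zP'$.

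By the extremal growth property of Chebyshev polynomials, $\max_{|z|\le K}|P|\le8^k\max_{|z|\le K/4}|P|$. On $K/2\le|z|\le K$, the weight is at most $(4/5)^{10k}$ times its minimum on $|z|\le K/4$. Since $8(4/5)^{10}<1$, the maximum of $\omega|P|$ is attained in $|z|\le K/2$. By (6), some $z_i$ with $i\in V'$ lies within distance 2 of the maximizer. At that node $\omega|P|\ge(1-O(1/D))\|Q\|$, which gives item 1. □

**Lemma 16.** *There are $u\in\mathbf R^{V'}$ and $s\in\mathbf R$ with $|s|+\sum_im_i|u_i|=O(1/D)$ and $\sum_iiu_i=0$, such that*
$$\sum_{i\in V'}Q(z_i+u_i)+Q(s_0+s)=\sum_{i\in V'}Q(z_i)+3Q(1/2)\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

*Proof.* Give pairs $(u,s)$ the norm $|s|+\sum_im_i|u_i|$, and give $\mathcal Q^*\times\mathbf R$ the sum of its two norms. Define maps into the latter space by
$$\begin{aligned}
\Psi(u,s)&=\Big(Q\mapsto\sum_i[Q(z_i+u_i)-Q(z_i)]+Q(s_0+s)-Q(s_0),\ \ \sum_iiu_i\Big),\\
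\mathcal T(u,s)&=\Big(Q\mapsto\sum_iu_iQ'(z_i)+sQ'(s_0),\ \ \sum_iz_iu_i\Big).
\end{aligned}$$
We must solve $\Psi(u,s)=Y$, where $Y=(Q\mapsto3Q(1/2)-Q(s_0),\,0)$. The quadratic terms in Lemma 15, item 3, cancel, so $\|Y\|=O(1/D)$.

First, every $(\Lambda,t)$ has a $\mathcal T$-preimage of norm at most $C(\|\Lambda\|+|t|)$, for an absolute $C$. To see this let $Q_2=z^2/2$, which has norm 1, and set $s=(\Lambda(Q_2)-t)/s_0$. The functional $\Lambda'(Q)=\Lambda(Q)-sQ'(s_0)$ has norm $O(\|\Lambda\|+|t|)$. By item 1 and the Hahn–Banach theorem, $\Lambda'(Q)=\sum_iu_iQ'(z_i)$ for some $u$ with $\sum_im_i|u_i|\le3\|\Lambda'\|$. Evaluating at $Q_2$ gives $\sum_iz_iu_i=t$, as required.

Second, on the ball of radius $r\le1/10$, the map $\Psi-\mathcal T$ has Lipschitz constant $O(r)+o(1)$. This follows from items 2 and 3, and from $|i-z_i|=o(m_i)$. Fix an absolute $r$ for which this constant is at most $1/(2C)$.

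We finish with the iteration of Graves [Gra50]. Start at the origin, and repeatedly add a $\mathcal T$-preimage, chosen as above, of the residual $Y-\Psi(u,s)$. Each step at least halves the residual. The steps have total length at most $2C\|Y\|=O(1/D)<r$, so they stay in the ball and converge to a solution. □

### 5.3 The detailed proof of Theorem 14

We first realize the move $u$, extended by zero to $V$. Call $r\in\{-1,0,1\}^V$ a *relation* if it has two or three nonzero entries and $\sum_iir_i=0$. If $A$ is its support, define
$$\varphi_r(x)=\mathbf 1_{S(x)=0}\,\big(\mathbf 1_{x_A=r_A}-\mathbf 1_{x_A=-r_A}\big).$$
On either event in parentheses, $S$ equals the sum $S'$ of its terms outside $A$, and $S'$ is even. So $\varphi_r$ has mean zero, and its vector of degree-1 coefficients is $2^{1-|A|}\Pr[S'=0]\,r$. By Proposition 19 the scalar here is at least $\lambda/5$.

Since $\sum_iiu_i=0$, we have $u=\sum_iu_i(e_i-ie_1)$. Each $e_i-ie_1$ is a signed sum of at most $2|i|$ of the relations
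$$e_{j+1}-e_j-e_1\ \ (j\ge2),\qquad e_2-e_1+e_{-1},\qquad e_j+e_{-j}.$$
Hence some function $\varphi$, supported on $\{S=0\}$, has mean zero, degree-1 coefficients $\lambda u_i$, and $|\varphi|\le10\sum_i|iu_i|=O(1/D)$. Put
$$\tilde g(x,y)=g_0(x)+\varphi(x)+(s_0+s)\,y_1\mathbf 1_{S(x)=0}.$$
This function is $\pm1$ off the ties. For large $D$ it has absolute value at most $0.9$ on them. Its mean is zero, and its degree-1 coefficients are the $\lambda(z_i+u_i)$ and $\lambda(s_0+s)$. By (7), $M_p(\tilde g)=M_p(f)$ exactly for $2\le p\le k$. All degree-1 coefficients of $f$ and $\tilde g$ are $O(K^{-1/2})$, which is below $\frac12k^{-1/2}$ for large $D$.

It remains to make $\tilde g$ Boolean. Add variables $\zeta\in\{-1,1\}^{2N}$ and let
$$g(x,y,\zeta)=\mathrm{sgn}\Big(\tilde g(x,y)-\sum_{j=1}^N2^{-j}\zeta_{2j-1}\zeta_{2j}\Big).$$
The sum is uniform over the midpoints of $2^N$ equal subintervals of $[-1,1]$, so $|\mathbf E_\zeta[g]-\tilde g|\le2^{-N}$. Also $g$ is unchanged by $\zeta\mapsto-\zeta$, so the new variables have coefficient zero. Properties 1 and 2 follow for large $N$.

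For property 3, let $h$ be any LTF and fix $(x,y)$ with $S(x)=0$. As a function of $\zeta$, $h$ has the form $\mathrm{sgn}(t+v\cdot\zeta)$. It equals $\mathrm{sgn}(t)$ on at least one member of each pair $\pm\zeta$. Meanwhile $g$ is constant on each pair, and equals $-\mathrm{sgn}(t)$ on at least a $0.04$ fraction of the pairs. Therefore $\Pr[g\ne h]\ge0.02\lambda=\Omega(k^{-3/2})$. □

## 6 Testing with Power Sums Alone

A *$(k,\gamma)$ power-sum test* for distance $\epsilon$ is given $n$, together with arbitrary $\gamma$-accurate values of $\mathbf E[f]$ and $M_2(f),\dots,M_k(f)$. It must accept if $f$ is an LTF and reject if $f$ is $\epsilon$-far from every LTF. The parameters $k$ and $\gamma>0$ depend only on $\epsilon$, and we allow $k=\infty$.

**Corollary 17.** *For small $\epsilon$ there is a power-sum test with $k$ and $\log(1/\gamma)$ both $\widetilde O(\epsilon^{-2/3})$. Every power-sum test has $k=\Omega(\epsilon^{-2/3})$ and $\log(1/\gamma)=\Omega(\epsilon^{-2/3}\log(1/\epsilon))$.*

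*Proof.* Choose $k$ so that the bound in Theorem 8 is less than $\epsilon$, and let $\gamma=k^{-k}/2$. Accept if and only if the given values are $\gamma$-accurate for some LTF on $n$ variables. Every LTF is accepted. An accepted function is $k$-similar to an LTF, so it is not $\epsilon$-far.

For the converse, apply Theorem 14 with $k_0=\lfloor(c/\epsilon)^{2/3}\rfloor$ and the test's $\gamma$. Pad $f$ to have as many variables as $g$. By regularity, $|M_p(f)|,|M_p(g)|\le k_0^{-(k_0-1)/2}$ for every $p>k_0$. So if $k\le k_0$ or $\gamma\ge2k_0^{-(k_0-1)/2}$, the exact values for $f$ are a legal input for both $f$ and $g$. The test errs on one of them. □

With the estimator of [MORS07, Corollary 13], the test above is nonadaptive and makes $2^{\widetilde O(\epsilon^{-2/3})}$ queries. This is more than the general tester of [MORS07] makes. The lower bound in Corollary 17 concerns the information carried by power sums, and does not apply to unrestricted testers.

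## A Basic Facts about Interpolation and Weighted Sums

### A.1 Interpolation

The following is a form of Favard's theorem [Fav40, dB75]. We prove it in order to have an explicit constant.

**Proposition 18.** *Let $t_1<\dots<t_N$ with $N>R\ge2$. Suppose all consecutive divided differences of order $R$ of the points $(t_l,y_l)$ have absolute value at most $A$. Then some $F\in C^R(\mathbf R)$ has $F(t_l)=y_l$ for all $l$ and $|F^{(R)}|\le R(4R)^RA$.*

*Proof.* Let $P_j$ be the polynomial of degree less than $R$ interpolating at $t_j,\dots,t_{j+R-1}$, and let $L_j=t_{j+R}-t_j$. Then
$$P_{j+1}(t)-P_j(t)=d_jL_j\prod_{l=j+1}^{j+R-1}(t-t_l),$$
where $d_j$ is a consecutive divided difference of order $R$. Set
$$F(t)=P_1(t)+\sum_{j=1}^{N-R}\kappa_R\Big(\frac{t-t_j}{L_j}\Big)\big(P_{j+1}(t)-P_j(t)\big).$$
At $t_l$ the terms with $j>l-R$ vanish. The rest telescope to give $F(t_l)=P_{\max(1,l-R+1)}(t_l)=y_l$.

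The $R$-th derivative of term $j$ vanishes outside $(t_j,t_{j+R})$. Inside, Leibniz's rule bounds it by
$$AL_j^R\sum_r\binom Rr(3R/L_j)^r(R/L_j)^{R-r}=A(4R)^R.$$
Each point lies in at most $R$ of these intervals. □

### A.2 A local limit theorem

**Proposition 19.** *Let $S'$ be obtained from $\sum_{1\le|i|\le K}i\,x_i$ by deleting at most three terms. Uniformly over the deletions, and over integers $|v|\le K$ of the same parity as $S'$,*
$$\Pr[S'=v]=(1+o(1))\sqrt{3/\pi}\;K^{-3/2}.$$

*Proof.* The variance of $S'$ is $s^2=(\frac23+o(1))K^3$. Fourier inversion gives
$$\Pr[S'=v]=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(vt)\prod_j\cos(jt)\,dt,$$
where $j$ ranges over the remaining indices. The product has absolute value at most $\exp(-\frac12\sum_j\sin^2jt)$. For $\pi/(2K)\le|t|\le\pi/2$ we have
$$\sum_{j=-K}^K\sin^2jt=K+\frac12-\frac{\sin((2K+1)t)}{2\sin t}\ge\frac K2,$$
so this range contributes $e^{-\Omega(K)}$.

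On the remaining range substitute $t=u/s$. The integrand is bounded in absolute value by $e^{-2u^2/\pi^2}$. For each $u$ it tends to $e^{-u^2/2}$, uniformly in the stated choices. Dominated convergence gives $\Pr[S'=v]=(1+o(1))\sqrt{2/\pi}/s$, which is the claim. □
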